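# The Memory Cost of Inference in High-Dimensional Gaussian Mixtures, and When Coresets Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

When a data set does not fit in memory, one can keep a small weighted sample, a *coreset*, or let every point update a running state, as streaming variational methods do. We prove a lower bound that covers both approaches. Let $N$ points be drawn from a well-conditioned mixture of $T$ Gaussians in $\mathbb R^D$, with $T,D\ge C\ln^2N$. Consider any algorithm that makes $P$ passes in a fixed order with $S$ bits of memory, where $S\ge T^2D^2$ and $PS\le N/\ln^8N$. Its worst-case squared Hellinger error is $\tilde\Omega(TD^2/(PS))$. If it approximates the posterior of the Dirichlet process Gaussian mixture model, its worst-case KL divergence is $\tilde\Omega(NTD^2/(PS))$. When the precision matrices are rank-one perturbations of the identity and $P$ is polylogarithmic, the global maximizer of a constrained variational objective on a coreset matches both bounds up to logarithmic factors. For general well-conditioned precisions, it matches the first bound up to a further factor $D$.

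## 1 Introduction

Coresets for Gaussian mixture models (GMMs) were introduced by Feldman et al. (2011) and refined by Lucic et al. (2017). Borsos et al. (2017) applied the lightweight coresets of Bachem et al. (2017) to variational inference in the Dirichlet process GMM (DPGMM), in order to trade accuracy for time and memory. Their work leaves open whether a coreset is a good use of memory. A coreset discards almost all points, whereas stochastic and streaming variational inference (Hoffman et al., 2013; Broderick et al., 2013) and sketching (Keriven et al., 2016) use every point. One might expect the error of those methods to keep falling as the data set grows.

Such questions are best understood for parity learning (Raz, 2018). Garg et al. (2021) conjectured the optimal dependence of memory on label noise, and recent preprints prove it for one pass (arXiv:2612.49123; arXiv:2612.50783). Another treats noiseless parities with many passes (arXiv:2612.46031). For mixtures, Dudeja and Hsu (2024) bound the product of sample size, passes and memory, so their memory bound weakens as the sample grows. The closest work (arXiv:2612.42591) gives one-pass memory lower bounds for testing a Gaussian against a mixture. To our knowledge, the best attainable error for mixtures has not been determined as a function of memory.

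In this paper, we prove that $P$ passes with $S$ bits leave a worst-case error of order $TD^2/(PS)$, up to logarithms. The bound requires at least $C\ln^2N$ components and dimensions, and the memory range (B) below. Within that range, more data help only through logarithmic factors. Variational inference on a coreset, if solved to global optimality, attains the bound for rank-one perturbed precisions and few passes. For that class we obtain the optimal dependence on memory, dimension and number of components, both for density estimation and for approximating the DPGMM posterior.

## 2 Background

Throughout, $L=\ln N$ and $N$ is sufficiently large. The positive constants $c,C$ may change from line to line and depend only on the prior constants $\alpha_0,\beta_0,w_0$. We write $\varphi$ for the standard Gaussian density on $\mathbb R^D$ and $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

### 2.1 Variational Inference

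The DPGMM has parameters $\theta=(v_t,\mu_t,\Lambda_t)_{t\ge1}$ and density $p_\theta=\sum_t\pi_t\,\mathcal N(\mu_t,\Lambda_t^{-1})$, where $\pi_t=v_t\prod_{j<t}(1-v_j)$. We use the form of prior $\Pi$ chosen by Borsos et al. (2017):
$$v_t\sim\mathrm{Beta}(1,\alpha_0),\qquad \Lambda_t\sim\mathrm{Wishart}(w_0I,D),\qquad \mu_t\mid\Lambda_t\sim\mathcal N\big(0,(\beta_0\Lambda_t)^{-1}\big).$$
For data $\mathbf X=(x_1,\dots,x_N)$, let $\Pi_{\mathbf X}$ be the posterior and $p_\Pi(\mathbf X)$ the evidence. A distribution $q$ over $\theta$ satisfies
$$\mathrm{KL}(q\|\Pi_{\mathbf X})=\ln p_\Pi(\mathbf X)-f_{\mathbf X}(q),\qquad f_{\mathbf X}(q)=\sum_n\mathbb E_q\ln p_\theta(x_n)-\mathrm{KL}(q\|\Pi).\tag{1}$$

A *mean-field* $q$ has independent Beta and Normal-Wishart factors for $t\le T$, and agrees with the prior for $t>T$ (Blei and Jordan, 2006; Kurihara et al., 2006). For such a $q$,
$$\sum_{t\le T}\exp\mathbb E_q\ln\big[\pi_t\,\mathcal N(x\mid\mu_t,\Lambda_t^{-1})\big]=Z_q\,p_q(x).$$
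Here $Z_q\le1$, and $p_q$ is a Gaussian mixture whose means are the variational means and whose precisions are $\mathbb E_q\Lambda_t$. After the assignment factors are optimized, the evidence lower bound on a weighted set $\mathbf C$ is
$$\mathrm{ELBO}_{\mathbf C}(q)=\sum_{(\gamma,x)\in\mathbf C}\gamma\ln\big(Z_q\,p_q(x)\big)-\mathrm{KL}(q\|\Pi).\tag{2}$$
Jensen's inequality gives $\mathrm{ELBO}_{\mathbf X}\le f_{\mathbf X}$. Coordinate ascent on (2) is called CAVI.

### 2.2 Coresets and Bounded Memory

A *sampled coreset* consists of $M$ independent draws from $\mathbf X$. Point $x_n$ is drawn with probability $s_n\ge1/(2N)$ and receives weight $1/(Ms_n)$. The probabilities may depend on the data. Uniform sampling is one example. The lightweight coreset is another: it mixes uniform sampling equally with sampling by squared distance from the data mean.

A *$(P,S)$-algorithm* reads $x_1,\dots,x_N$ in this order $P$ times, and keeps a state of $S$ bits between points. Each update is an arbitrary measurable function of the state, the current point, the position, the pass and a read-only random seed. The output is an arbitrary measurable function of the final state and the seed. Computation is not charged. This is the model of Dudeja and Hsu (2024) with free randomness added. It includes finite-precision versions of CAVI, streaming variational Bayes, sketches, and stochastic variational inference on consecutive minibatches.

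## 3 Inference with Bounded Memory

Fix $\lambda=3L^2$. Let $\mathcal M_{\rm full}$ be the class of mixtures of at most $T$ Gaussians with $\|\mu_t\|^2\le\lambda$ and $\lambda^{-1}I\preceq\Lambda_t\preceq\lambda I$. Let $\mathcal M_1$ be the subclass in which $\Lambda_t=I+u_tu_t^\top$ for some $u_t\in\mathbb R^D$. We use two assumptions, where $C_0$ is a sufficiently large constant:
$$\text{(A)}\quad C_0L^2\le T,D\le\sqrt N,\qquad\qquad\text{(B)}\quad T^2D^2\le S\ \text{ and }\ PS\le N/L^8.$$

### 3.1 Why do discarded points not help?

The intuition comes from the rippled Gaussian $\varphi(x)(1+\rho\sin(\xi\cdot x))$, where $\xi$ is unknown and has length about $L$. This density is very close to a mixture of $O(L^2)$ Gaussians. It is a periodic version (Bruna et al., 2021) of the parallel pancakes of Diakonikolas et al. (2017).

A wrong guess for $\xi$ says almost nothing about the right one, so a running estimate cannot improve gradually. The alternative is to store enough points to test every candidate. That takes about $D/\rho^2$ points of about $D$ bits each, so a ripple with $\rho^2\ll D^2/S$ should go unnoticed. A mixture of $T$ Gaussians has room for about $T/L^2$ ripples, and their errors add.

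The proof has two main steps. First, a sharp uncertainty principle bounds how well a short summary of the data can predict the low-degree terms of the likelihood ratio. Second, a recursion over intervals of the stream shows that a multi-pass algorithm gains nothing from the remaining terms.

### 3.2 Density Estimation in the GMM

**Theorem 3.1.** *Assume (A) and (B). For every $(P,S)$-algorithm that outputs a density $\hat p$, there is $p\in\mathcal M_1$ such that, on $N$ independent samples from $p$, with probability at least $1/3$,*
$$H^2(\hat p,p)\ge\frac{c\,TD^2}{PS\,L^6}.$$

The output need not be a mixture. Since $\mathrm{KL}(p\|\hat p)\ge H^2(\hat p,p)$, the bound also applies to the loss in expected held-out log likelihood. We compare it with the following constrained version of the method of Borsos et al. (2017).

> **Algorithm 1** Variational inference on a sampled coreset
>
> **Input:** data $\mathbf X$, size $M$, class $\mathcal M\in\{\mathcal M_1,\mathcal M_{\rm full}\}$
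> 1. Draw a sampled coreset $\mathbf C$ of size $M$.
> 2. Among mean-field $q$ whose variational means and expected precisions obey the constraints of $\mathcal M$, find $\hat q$ with $\mathrm{ELBO}_{\mathbf C}(\hat q)$ within $1$ of the supremum.
> 3. Return $\hat q$ and $p_{\hat q}$.

**Theorem 3.2.** *Assume (A) and $TD\le M\le N/D$. Put $d=TD$ for $\mathcal M_1$ and $d=TD^2$ for $\mathcal M_{\rm full}$. On $N$ independent samples from any $p\in\mathcal M$, with probability at least $1-1/N$, Algorithm 1 satisfies $H^2(p_{\hat q},p)\le CdL^2/M$.*

This rate is the expected one for $M$ samples (Ashtiani et al., 2020). Its proof adapts standard likelihood and variational arguments (Wong and Shen, 1995; Chérief-Abdellatif and Alquier, 2018) to importance weights. Its role here is to show that Theorem 3.1 is sharp.

Let $\varepsilon^*(\mathcal M)$ be the infimum of all $\varepsilon$ for which some $(P,S)$-algorithm achieves $H^2(\hat p,p)\le\varepsilon$ with probability at least $3/4$ for every $p\in\mathcal M$.

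**Corollary 3.2.1.** *Under (A) and (B),*
$$\frac{c\,TD^2}{PS\,L^6}\le\varepsilon^*(\mathcal M_1)\le\frac{C\,TD^2L^3}{S},\qquad \varepsilon^*(\mathcal M_1)\le\varepsilon^*(\mathcal M_{\rm full})\le\frac{C\,TD^3L^3}{S}.$$
*Algorithm 1 with $M=\lfloor cS/(DL)\rfloor$ attains the upper bounds, in one pass with uniform sampling or in two passes with lightweight sampling.*

### 3.3 DPGMM

The same trade-off governs posterior approximation. The lower bound places no restriction on the approximating family or its truncation level.

**Theorem 3.3.** *Assume (A) and (B).*

*(a) For every $(P,S)$-algorithm that outputs a distribution $q$ over $\theta$, there is $p\in\mathcal M_1$ such that, on $N$ independent samples from $p$, with probability at least $1-1/N$,*
$$\mathrm{KL}(q\|\Pi_{\mathbf X})\ge\frac{c\,NTD^2}{PS\,L^6}.$$

*(b) On $N$ independent samples from any $p\in\mathcal M_1$, with probability at least $1-1/N$, Algorithm 1 with class $\mathcal M_1$ and $M=\lfloor cS/(DL)\rfloor$ satisfies*
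$$\mathrm{KL}(\hat q\|\Pi_{\mathbf X})\le\frac{C\,NTD^2L^7}{S}.$$

The proof also shows that, with high probability, some mean-field distribution is within $CTD^2L$ of the posterior on these data. The loss in (a) is therefore caused by the memory limit.

## 4 Discussion

On $\mathcal M_1$, under (A) and (B), no method with polylogarithmically many passes improves on the worst-case error of a coreset by more than logarithmic factors. The lower bound also applies to full-data CAVI, which fits in $T^2D^2$ bits when its numbers have $O(L)$ bits. After $P\le N/(T^2D^2L^8)$ passes, including initialization within that memory, its worst-case KL divergence from the posterior is still at least $cN/(TPL^6)$.

The results have four limitations.

- A factor $D$ separates the bounds for $\mathcal M_{\rm full}$.
- The upper bounds concern the global optimum of the coreset objective. We do not claim that CAVI, or any efficient algorithm, finds it.
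- The lower bounds do not cover random access or reshuffling between passes, and we do not know whether the factor $1/P$ is attainable.
- The statements are asymptotic, with large constants, and say nothing about fixed $D$ or fixed $T$.

## References

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*.

Bachem, O., Lucic, M., and Krause, A. (2017). Scalable and distributed clustering via lightweight coresets. arXiv:1702.08248.

Beckner, W. (1975). Inequalities in Fourier analysis. *Annals of Mathematics*.

Blei, D. and Jordan, M. (2006). Variational inference for Dirichlet process mixtures. *Bayesian Analysis*.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*.

Borsos, Z., Bachem, O., and Krause, A. (2017). Variational inference for DPGMM with coresets.

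Broderick, T., Boyd, N., Wibisono, A., Wilson, A., and Jordan, M. (2013). Streaming variational Bayes. In *NIPS*.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. In *STOC*.

Chérief-Abdellatif, B.-E. and Alquier, P. (2018). Consistency of variational Bayes inference for estimation and model selection in mixtures. arXiv:1805.05054.

Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

Drineas, P., Mahoney, M., and Muthukrishnan, S. (2006). Sampling algorithms for $\ell_2$ regression and applications. In *SODA*.

Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

Feldman, D., Faulkner, M., and Krause, A. (2011). Scalable training of mixture models via coresets. In *NIPS*.

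Forbes, M. and Kelley, Z. (2018). Pseudorandom generators for read-once branching programs, in any order. In *FOCS*.

Garg, S., Kothari, P., Liu, P., and Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. In *RANDOM*.

Hoffman, M., Blei, D., Wang, C., and Paisley, J. (2013). Stochastic variational inference. *JMLR*.

Keriven, N., Bourrier, A., Gribonval, R., and Pérez, P. (2016). Sketching for large-scale learning of mixture models. arXiv:1606.02838.

Kurihara, K., Welling, M., and Vlassis, N. (2006). Accelerated variational Dirichlet process mixtures. In *NIPS*.

Lucic, M., Faulkner, M., Krause, A., and Feldman, D. (2017). Training mixture models at scale via coresets. Preprint.

Raz, R. (2018). Fast learning requires good memory: a time-space lower bound for parity learning. *Journal of the ACM*.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*.

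arXiv:2612.42591. Memory-sample tradeoffs in high-dimensional statistics.

arXiv:2612.46031. Parity learning beyond constant passes.

arXiv:2612.49123. An optimal memory lower bound for learning parity with noise.

arXiv:2612.50783. Sample–memory tradeoffs for one-pass learning with noisy labels.

## 5 Supplementary materials

### 5.1 Proof of Theorem 3.1

This subsection uses only (A) and $T^2D^2\le PS\le N$. A prime on an exponent denotes its Hölder conjugate. We need the bounds $\Pr(\chi_D^2\le D/2)\le e^{-D/16}$ and $\Pr(\chi_D^2\ge2D)\le e^{-D/16}$, and two classical inequalities.

- **Bonami (1970).** A multilinear polynomial $f$ of degree $a$ in independent uniform signs satisfies $\|f\|_k\le(k-1)^{a/2}\|f\|_2$ for $k\ge2$. Complex coefficients are allowed, since $\|f\|_k^2\le\|\Re f\|_k^2+\|\Im f\|_k^2$.
- **Beckner (1975).** For $\kappa\ge2$ and $f\in L^1\cap L^{\kappa'}(\mathbb R^D)$,
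$$\int\Big|\int f(\xi)e^{i\xi\cdot\zeta}\,d\xi\Big|^\kappa d\zeta\le(2\pi)^D\big((\kappa')^{\kappa-1}/\kappa\big)^{D/2}\|f\|_{\kappa'}^\kappa.$$
Note that $(\kappa')^{\kappa-1}\le e$.

Until Lemma 5.6, the rows $x_n$ of $\mathbf X$ are independent samples from $\varphi$. The vector $\xi$ is independent of them and has density $\omega=\mathcal N(0,(L^2/D)I)$. Put
$$\ell=\lfloor D/(512L)\rfloor.$$
Then $\ell\ge100L$ by (A), and $(2N+1)^{4\ell}\le e^{D/64}$. Let $\mathcal Z_a$ be the set of vectors in $\{-1,0,1\}^N$ with exactly $a$ nonzero entries, so $|\mathcal Z_a|\le(2N)^a$. In Lemmas 5.1–5.4, $a\ge1$ is an integer, $k\ge2$ is an even integer, and $ak\le4\ell$.

Call $\mathbf X$ *regular* if $\|\mathbf X^\top z\|^2\ge D\|z\|^2/2$ for every integer vector $z$ with $\|z\|_1\le4\ell$. By a union bound, regularity fails with probability at most $e^{-3D/64}$. We have $\mathbb E_\xi e^{i\xi\cdot\zeta}=e^{-L^2\|\zeta\|^2/(2D)}$, and $\|z\|^2\ge\|z\|_1$ for integer vectors. Hence every regular $\mathbf X$ satisfies
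$$\sum_{0<\|z\|_1\le4\ell}\mathbb E_\xi e^{i\xi\cdot\mathbf X^\top z}\le\sum_{j\ge1}\big(2Ne^{-L^2/4}\big)^j\le N^{-5}.\tag{3}$$

The first lemma is an analogue of Rudin's inequality for dissociated frequencies.

**Lemma 5.1.** *If $\mathbf X$ is regular, $\mathcal H\subseteq\mathcal Z_a$ and $|\alpha_z|\le1$, then*
$$\Big\|\sum_{z\in\mathcal H}\alpha_ze^{i\xi\cdot\mathbf X^\top z}\Big\|_{L^k(\omega)}\le2(2k)^{a/2}|\mathcal H|^{1/2}.$$

*Proof.* Let $f(\vartheta)=\sum_{z\in\mathcal H}\alpha_ze^{iz\cdot\vartheta}$, with $\vartheta$ uniform on the $N$-dimensional torus. Then $|f|^k$ is a nonnegative trigonometric polynomial whose frequencies have $\ell_1$ norm at most $ak$. Each of its coefficients is bounded in modulus by its mean. By (3), $\mathbb E_\xi|f(\mathbf X\xi)|^k\le2\,\mathbb E_\vartheta|f|^k$.

Write $f=\sum_Jf_J$, grouping the terms by their support $J$. Each group has at most $2^a$ terms, so $\sum_J|f_J|^2\le2^a|\mathcal H|$. Now add $\pi$ to each coordinate of $\vartheta$ independently with probability $1/2$. This preserves the law of $\vartheta$ and multiplies $f_J$ by the product of the random signs indexed by $J$. Bonami's inequality, applied to these signs for fixed $\vartheta$, gives the claim. □

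For a real function $h$ with $\|h\|_{L^{k'}(\omega)}\le1$, define $\hat h(\zeta)=\mathbb E_\xi[h(\xi)e^{i\xi\cdot\zeta}]$. Call $\zeta$ *heavy for $h$* if $|\hat h(\zeta)|>(2N)^{-a}$.

**Lemma 5.2.** *If $\zeta\sim\mathcal N(\zeta_0,vI)$ with $v\ge100a/L$, then $\zeta$ is heavy for $h$ with probability at most $e^{-D/2}$.*

*Proof.* Put $\kappa=D/(4aL)$. Then $\kappa\ge k$, so $\|h\|_{L^{\kappa'}(\omega)}\le1$. Since $(\kappa'-1)(\kappa-1)=1$,
$$\|h\omega\|_{\kappa'}^\kappa=\Big(\int|h|^{\kappa'}\omega^{\kappa'}\Big)^{\kappa-1}\le\|\omega\|_\infty=\Big(\frac D{2\pi L^2}\Big)^{D/2}.$$
The density of $\zeta$ is at most $(2\pi v)^{-D/2}$. Beckner's inequality therefore gives
$$\mathbb E|\hat h(\zeta)|^\kappa\le\Big(\frac{eD}{\kappa vL^2}\Big)^{D/2}\le\Big(\frac{4e}{100}\Big)^{D/2}\le e^{-D}.$$
Markov's inequality finishes the proof, because $(2N)^{a\kappa}\le e^{D/2}$. □

Next we count sparse sign vectors near a subspace, using leverage-score sampling (Drineas et al., 2006).

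**Lemma 5.3.** *Suppose every vector of $\mathcal H\subseteq\mathcal Z_a$ has squared distance at most $100a/L$ from a fixed subspace of dimension at most $m$. Then $|\mathcal H|\le(C(mL+a)/a)^a$.*

*Proof.* Let $Q$ be the orthogonal projection onto the subspace. Put each index $n$ into a random set $R$ independently, with probability $s_n=\min(1,LQ_{nn})$. For $z\in\mathcal H$, define $\tilde z=\sum_{n\in R}z_nQe_n/s_n$. Since $\|Qe_n\|^2=Q_{nn}$, we have $\mathbb E\tilde z=Qz$ and
$$\mathbb E\|\tilde z-Qz\|^2=\sum_{n:\,z_n\ne0,\ s_n>0}Q_{nn}(1/s_n-1)\le a/L,\qquad \mathbb E|R|\le mL.$$
By Markov's inequality and Pythagoras, with probability at least $1/2$ both $|R|\le4mL$ and $\|\tilde z-z\|^2\le104a/L$. Hence one fixed set $R$ has these properties for at least half of $\mathcal H$.

Each such $z$ differs from the coordinatewise rounding of $\tilde z$ in at most $416a/L$ positions. The vector $\tilde z$ depends only on the restriction of $z$ to $R$, which takes at most $2^a\binom{|R|+a}{a}$ values. The corrections can be chosen in at most $(2N+1)^{416a/L}\le C^a$ ways. Multiplying these counts proves the lemma. □

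We now bound what a short summary can predict. As in Dudeja and Hsu (2024), the argument begins by linearizing a norm through duality.

**Lemma 5.4.** *Let $W$ be a function of $\mathbf X$ with at most $e^{3PS}$ values. Let $\mathcal J$ be a family of $a$-subsets of $\{1,\dots,N\}$, and let $F=\sum_{J\in\mathcal J}\prod_{n\in J}\sin(\xi\cdot x_n)$. Then*
$$\big\|\mathbb E[F\mid W,\xi]\big\|_k\le\Big(\frac{Ck\,PS\,L}{aD}\Big)^{a/2}.$$

*Proof.* Write $F=\sum_{z\in\mathcal Z_a}\alpha_ze^{i\xi\cdot\mathbf X^\top z}$ with $|\alpha_z|\le1$. For each value $w$, let $F_w(\xi)=\mathbb E[F\mid W=w,\xi]$. Choose $h_w$ in the unit ball of $L^{k'}(\omega)$ with $\mathbb E_\xi[h_wF_w]=\|F_w\|_{L^k(\omega)}$, and set
$$Y=\mathbb E_\xi[h_WF]=\sum_{z\in\mathcal Z_a}\alpha_z\,\hat h_W(\mathbf X^\top z).$$
Then $\|F_W\|_{L^k(\omega)}=\mathbb E[Y\mid W]$. By Jensen's inequality, it suffices to bound $\|Y\|_k$.

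Put $m=\lceil12PS/D\rceil+1$. Call a sequence $z_1,\dots,z_m\in\mathcal Z_a$ *separated* if each vector has squared distance at least $100a/L$ from the span of its predecessors. For such a sequence, $\mathbf X^\top z_j$ given $\mathbf X^\top z_1,\dots,\mathbf X^\top z_{j-1}$ is Gaussian with covariance $vI$, where $v\ge100a/L$. By Lemma 5.2, all $m$ images are heavy for a fixed $h_w$ with probability at most $e^{-Dm/2}$. The probability that this happens for some $w$ and some separated sequence is at most
$$e^{3PS}\big(e^{D/64}e^{-D/2}\big)^m\le e^{-D/4}.$$

Suppose it does not happen and $\mathbf X$ is regular. Let $\mathcal H$ be the set of $z\in\mathcal Z_a$ for which $\mathbf X^\top z$ is heavy for $h_W$. A greedy search for a separated sequence in $\mathcal H$ stops before step $m$, so Lemma 5.3 applies to $\mathcal H$. The terms of $Y$ outside $\mathcal H$ contribute at most $1$. Hölder's inequality and Lemma 5.1 bound the others, giving
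$$|Y|\le1+2(2k)^{a/2}\big(C(mL+a)/a\big)^{a/2}.$$

The excluded event has probability at most $e^{-D/64}\le(2N)^{-ak}$, and always $|Y|\le(2N)^a$. It therefore adds at most $1$ to $\|Y\|_k$. Finally, $mL+a\le CPSL/D$ because $a\le D\le PS/D$. □

The next lemma passes from low-degree terms to streaming algorithms. Splitting by degree is also central to the analysis of branching programs by Forbes and Kelley (2018). Here we combine it with a clipped recursion over intervals, which handles all passes at once.

**Lemma 5.5.** *Let $\rho^2\le cD^2/(PSL^4)$, and run a $(P,S)$-algorithm on two inputs. The first is $N$ samples from $\varphi$. The second is $N$ samples from $\varphi(x)(1+\rho\sin(\xi\cdot x))$, for a single draw $\xi\sim\omega$. The two laws of the seed and final state are within $N^{-4}$ in total variation.*

*Proof.* Fix the seed. Expectations refer to the first input and an independent $\xi$. Every conditional expectation also conditions on $\xi$.

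*Step 1: intervals.* Let $W_i$ list the state after $i$ points in each pass, together with the final state of each pass. The final states determine the state in which each pass starts. For an interval $I=(i,j]$, put $W_I=(W_i,W_j)$. It takes at most $2^{3PS}$ values.

Prescribing consistent values of $W_i$ at several positions imposes a separate condition on each block of points between them. The condition is that, in every pass, the block carries the prescribed state at its left end to the prescribed state at its right end. Suppose $I$ is split into adjacent intervals $I_1,I_2$. Given $(W_{I_1},W_{I_2})$, the two blocks are then independent, and each has the same law as it has given its own $W_{I_1}$ or $W_{I_2}$ alone.

Put $y_n=\rho\sin(\xi\cdot x_n)$ and $y_J=\prod_{n\in J}y_n$. Define
$$G_I=\mathbb E\Big[\prod_{n\in I}(1+y_n)\,\Big|\,W_I\Big],\qquad A_I=\mathbb E\Big[\sum_{J\subseteq I,\ |J|<\ell}y_J\,\Big|\,W_I\Big].$$
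Conditional independence gives
$$G_I=\mathbb E[G_{I_1}G_{I_2}\mid W_I],\qquad A_I=\mathbb E[A_{I_1}A_{I_2}\mid W_I]-R_I,\tag{4}$$
where $R_I$ is the conditional expectation, given $W_I$, of a sum of distinct monomials $y_J$ with $\ell\le|J|\le2\ell-2$.

*Step 2: tails.* For $1\le a\le2\ell$, let $k_a$ be the least even integer with $ak_a\ge\ell$. Then $ak_a\le4\ell$. Put $\tau=\ell/(100L)\ge1$. Let $E_a$ be the degree-$a$ part of $A_I$ or $R_I$. By Lemma 5.4 and the assumption on $\rho$,
$$\|E_a\|_{k_a}\le\Big(\frac{C\rho^2\ell\,PS\,L}{a^2D}\Big)^{a/2}\le(\tau/a)^a.\tag{5}$$
Set $B=\exp(e^2\tau)\ge2$ and $\eta=Be^{-\ell}\le1$. Summing (5) over $a\ge\ell$ gives $\mathbb E|R_I|\le2e^{-\ell}\le\eta$.

Let $\Delta_I=(|A_I|-B)_+$ and $b_a=(e^2\tau/a)^a$. Since $1+\sum_{a\ge1}b_a\le B$, we have $\Delta_I\le\sum_{1\le a<\ell}(|E_a|-b_a)_+$. By (5),
$$\mathbb E(|E_a|-b_a)_+^2\le b_a^2\,\mathbb E|E_a/b_a|^{k_a}\le b_a^2e^{-2\ell}.$$
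Hence $\|\Delta_I\|_2\le\eta$.

*Step 3: recursion.* Repeatedly halve $I_*=(0,N]$, obtaining a tree of depth at most $2L$. At a leaf, set $U_I=G_I=A_I\in[0,2]$. At an internal node, set
$$U_I=\min\big(B,\ \mathbb E[U_{I_1}U_{I_2}\mid W_I]\big).$$
By (4) and induction, $0\le U_I\le\min(B,G_I)$. Comparing $A_{I_1},A_{I_2}$ with their truncations to $[-B,B]$ gives
$$|U_{I_1}U_{I_2}-A_{I_1}A_{I_2}|\le B\sum_{j=1}^2\big(|U_{I_j}-A_{I_j}|+\Delta_{I_j}\big)+\Delta_{I_1}\Delta_{I_2}.$$
Also, $|\min(B,V)-A_I|\le|V-A_I|+\Delta_I$ for every real $V$. Writing $\epsilon_I=\mathbb E|U_I-A_I|$, we conclude from (4) and Step 2 that
$$\epsilon_I\le B(\epsilon_{I_1}+\epsilon_{I_2})+2B\eta+\eta^2+2\eta\le B(\epsilon_{I_1}+\epsilon_{I_2})+4B\eta.$$
So $\epsilon_I+4\eta$ grows by a factor of at most $2B$ per level, and
$$\epsilon_{I_*}\le4\eta(2B)^{2L}\le e^{-\ell/2}.$$

*Step 4: conclusion.* The variable $W_{I_*}$ determines the final state, and its likelihood ratio between the two inputs is $\mathbb E_\xi G_{I_*}$. Since $G_{I_*}\ge U_{I_*}$, the total variation distance is at most
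$$\mathbb E\big(1-\mathbb E_\xi G_{I_*}\big)_+\le\mathbb E\big|1-\mathbb E_\xi A_{I_*}\big|+\epsilon_{I_*}.$$
By Jensen's inequality, the first term on the right is at most $\mathbb E\big|\sum_{0<|J|<\ell}\mathbb E_\xi y_J\big|$. The sum is at most $N^{-5}$ in modulus for regular $\mathbf X$, by (3), and at most $e^{D/64}$ always. The distance is thus at most $N^{-5}+e^{-D/32}+e^{-\ell/2}\le N^{-4}$. □

**Lemma 5.6.** *Put $\delta=cTD^2/(PSL^6)$. There is a random $p\in\mathcal M_1$, always satisfying $H^2(p,\varphi)\ge\delta$, with the following property. For every $(P,S)$-algorithm, the laws of the seed and final state on samples from $\varphi$ and from the random $p$ are within $N^{-2}$ in total variation.*

*Proof.* Let $r=\lfloor T/(22L^2)\rfloor$. Take $\rho^2=cD^2/(PSL^4)$, with $c$ small enough that Lemma 5.5 applies to $2\rho$. Since $PS\ge T^2D^2$, we have $r\rho\le1/2$. Draw $\xi_1,\dots,\xi_r$ independently from $\omega$, and put
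$$p^{(j)}(x)=\varphi(x)\Big(1+\rho\sum_{i\le j}\sin(\xi_i\cdot x)\Big).$$

*Indistinguishability.* Extend the seed by $\xi_1,\dots,\xi_{j-1}$, by $N$ fair coins, and by $N$ samples from the density $2p^{(j-1)}-\varphi$. In every pass, replace $x_n$ by the $n$th of these samples if the $n$th coin shows heads. This turns the two inputs of Lemma 5.5, with amplitude $2\rho$, into samples from $p^{(j-1)}$ and $p^{(j)}$. Summing over $j$, the distance between the laws under $\varphi$ and $p^{(r)}$ is at most $rN^{-4}$.

*Separation.* Condition on the event that $L^2/2\le\|\xi_i\|^2\le2L^2$ and $\|\xi_i+\xi_j\|^2\ge L^2$ for all $i,j$. It fails with probability at most $N^{-4}$. On this event, $f=p^{(r)}/\varphi-1$ satisfies
$$\int\varphi f^2=\frac{\rho^2}2\sum_{i,j}\Big(e^{-\|\xi_i-\xi_j\|^2/2}-e^{-\|\xi_i+\xi_j\|^2/2}\Big)\ge\frac{r\rho^2}3.$$
Since $|f|\le1/2$, it follows that $H^2(p^{(r)},\varphi)\ge r\rho^2/15$.

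*Finite mixture.* Let $\varphi_1$ be the univariate standard Gaussian density. For $j\in\mathbb Z$, put $t_j=j/\sqrt L$ and $w_j=L^{-1/2}(1+\tfrac{\sqrt e}2\sin t_j)>0$. Poisson summation gives
$$L^{-1/2}\sum_je^{ibt_j}\varphi_1(y-t_j)=\sum_{b'\in b+2\pi\sqrt L\,\mathbb Z}e^{ib'y-b'^2/2}.$$
Taking $b=0$ and $b=1$ shows that, uniformly in $y$,
$$\sum_jw_j\varphi_1(y-t_j)=1+\tfrac12\sin y+O(N^{-12}).$$
Moreover,
$$\varphi(x)\varphi_1(\xi\cdot x-t)=\mathcal N\big(t\mid0,1+\|\xi\|^2\big)\ \mathcal N\Big(x\,\Big|\,\frac{t\xi}{1+\|\xi\|^2},\,(I+\xi\xi^\top)^{-1}\Big).$$
For each $\xi_i$, the terms with $|j|>10L^2$ thus have total mass $O(N^{-12})$. The remaining terms are at most $21L^2$ in number, and their means and precisions satisfy the constraints of $\mathcal M_1$. Substitute these finite sums into
$$p^{(r)}=(1-2r\rho)\varphi+2\rho\sum_{i\le r}\varphi\cdot\big(1+\tfrac12\sin(\xi_i\cdot x)\big)$$
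and normalize. This gives $p\in\mathcal M_1$ with $\|p-p^{(r)}\|_1\le N^{-11}$.

As $r\rho^2\ge N^{-2}$, we get $H^2(p,\varphi)\ge r\rho^2/16\ge\delta$. The total variation distance is at most $rN^{-4}+N^{-4}+N^{-10}\le N^{-2}$. □

*Proof of Theorem 3.1.* Consider the event $H(\hat p,\varphi)\ge\sqrt\delta/2$. If it has probability at least $1/2$ on samples from $\varphi$, take $p=\varphi\in\mathcal M_1$. Otherwise, by Lemma 5.6, its complement has probability at least $1/3$ for some $p\in\mathcal M_1$ with $H(p,\varphi)\ge\sqrt\delta$. On that complement, $H(\hat p,p)\ge\sqrt\delta/2$. □

### 5.2 Proof of Theorem 3.2

We first construct a good variational distribution for a given mixture.

**Lemma 5.7.** *Under (A), each $p\in\mathcal M_{\rm full}$ has a mean-field $q^p$, with the means and precisions of $p$, such that $Z_{q^p}\,p_{q^p}\ge e^{-C/N}p$ and $\mathrm{KL}(q^p\|\Pi)\le CTD^2L$.*

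*Proof.* Let $p$ have parameters $(w_t,m_t,\bar\Lambda_t)_{t\le T}$, padded with standard Gaussians of weight zero. Put $\nu=N^2$. Under $q^p$, take $\Lambda_t\sim\mathrm{Wishart}(\bar\Lambda_t/\nu,\nu)$ and $\mu_t\mid\Lambda_t\sim\mathcal N(m_t,(\nu\Lambda_t)^{-1})$. Give $(\pi_1,\dots,\pi_T,1-\sum_{t\le T}\pi_t)$ the law $\mathrm{Dirichlet}(1+\nu w_1,\dots,1+\nu w_T,1)$. Its stick-breaking fractions are independent Beta variables with parameters in $[1,2\nu]$.

The digamma function satisfies $\ln(y-1)\le\psi(y)\le\ln y$ for $y\ge1$. This gives $\mathbb E\ln\pi_t\ge\ln w_t-C/N$, and
$$\mathbb E\ln\frac{\mathcal N(x\mid\mu_t,\Lambda_t^{-1})}{\mathcal N(x\mid m_t,\bar\Lambda_t^{-1})}=\frac12\sum_{i=1}^D\Big[\psi\Big(\frac{\nu+1-i}2\Big)-\ln\frac\nu2\Big]-\frac D{2\nu}\ge-\frac CN.$$
The first claim follows.

Each Beta factor contributes $O(L)$ to the KL divergence. Each conditional Gaussian contributes $O(DL)+\beta_0m_t^\top\bar\Lambda_tm_t/2$. With $y_i=(\nu+1-i)/2$, each Wishart factor contributes
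$$\sum_{i=1}^D\Big[\frac{\nu-D}2\psi(y_i)-\ln\Gamma(y_i)-\frac\nu2+\ln\Gamma\Big(\frac{D+1-i}2\Big)\Big]+\frac{\operatorname{Tr}\bar\Lambda_t}{2w_0}-\frac D2\ln\det\frac{\bar\Lambda_t}{\nu w_0}.$$
By Stirling's formula, each bracket is $O(DL)$. Since $\lambda\le D$, the total per component is $O(D^2L)$. □

*Proof of Theorem 3.2.* Every density in $\mathcal M$ has mass at most $N^{-10}$ outside $\mathcal B=\{\|x\|\le N\}$. We work on the event that all data lie in $\mathcal B$.

There is a net $\mathcal F\subset\mathcal M$ with $\ln|\mathcal F|\le CdL$ that approximates every log density in $\mathcal M$ within $1/N$ on $\mathcal B$. Indeed, on $\mathcal B$ the component log densities are bounded by $N^C$ and are $N^C$-Lipschitz in their parameters. It suffices to cover the means and precisions, or the vectors $u_t$, at scale $N^{-O(1)}$. For the weights, raise those below $\exp(-N^{C+1})$ to that value, round their logarithms at scale $c/N$, and normalize.

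Fix $p'\in\mathcal F$. Let $g=\ln(p'/p)$, let $\bar g$ be its truncation to $[-2L,2L]$, and put $\kappa(p')=2/N-\mathbb E_p\bar g$. Then
$$\mathbb E_pe^{\bar g/2}\le1-\tfrac12H^2(p,p')+1/N,\qquad\mathbb E_pe^{\bar g}\le1+N^{-2}.$$
Using $y\le2(e^{y/2}-1)$, and $e^y-1-y\ge y^2/(2+2L)$ for $y\ge-2L$, we obtain
$$H^2(p,p')\le\kappa(p'),\qquad\mathbb E_p\bar g^2\le3L\kappa(p').$$

Write $\mathbb E_N$ for the average over $\mathbf X$. By a union bound, each estimate below holds for all $p'\in\mathcal F$ with failure probability at most $N^{-3}$. Bernstein's inequality gives
$$|\mathbb E_N\bar g-\mathbb E_p\bar g|\le\frac{\kappa(p')}4+\frac{CdL^2}N,\qquad\mathbb E_N\bar g^2\le6L\kappa(p')+\frac{CdL^3}N.\tag{6}$$
Given $\mathbf X$, the quantity $N^{-1}\sum_{\mathbf C}\gamma\bar g$ is an average of $M$ independent terms. They have mean $\mathbb E_N\bar g$, modulus at most $4L$ and second moment at most $2\mathbb E_N\bar g^2$. Bernstein's inequality and (6) give
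$$\frac1N\sum_{\mathbf C}\gamma\bar g\le-\frac{\kappa(p')}2+\frac{CdL^2}M.$$

Next, $\mathbb E_pe^{(g-2L)_+}\le1+N^{-2}$, so Markov's inequality gives $\sum_n(g(x_n)-2L)_+\le CdL$. By a Chernoff bound, each $x_n$ is drawn at most $2Ms_n+CL$ times, so its total weight is at most $CLN/M$. Since $g\le\bar g+(g-2L)_+$,
$$\frac1N\sum_{\mathbf C}\gamma g\le-\frac{\kappa(p')}2+\frac{CdL^2}M.\tag{7}$$
The total coreset weight is at most $2N$. By Hoeffding's inequality, it is at least $N/2$ except with probability $e^{-M/8}$.

Now let $p'$ be the net point for $p_{\hat q}$. Comparison with $q^p$ gives $\mathrm{ELBO}_{\mathbf C}(\hat q)\ge\sum_{\mathbf C}\gamma\ln p-CTD^2L$. Combining this with (2), (7) and $M\le N/D$ yields
$$\frac N2\kappa(p')+\frac N2\ln\frac1{Z_{\hat q}}+\mathrm{KL}(\hat q\|\Pi)\le\frac{CNdL^2}M.\tag{8}$$
All three terms are nonnegative, and $H^2(p_{\hat q},p')\le C/N$. The theorem follows, with total failure probability at most $CN^{-3}$. □

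### 5.3 Proof of Corollary 3.2.1

The lower bounds follow from Theorem 3.1 and $\mathcal M_1\subseteq\mathcal M_{\rm full}$.

For the upper bounds, round each point of $\mathcal B$ to $O(L)$ bits per coordinate. The log densities in $\mathcal M$ are $N^C$-Lipschitz near $\mathcal B$. The rounding can therefore be made to change $\mathrm{ELBO}_{\mathbf C}$ by at most $1/4$, uniformly in $q$. Maximizing the rounded objective within $1/2$ then implements Algorithm 1.

For lightweight sampling, one pass computes the mean and the sum of squares of the rounded points. A second pass maintains $M$ independent weighted reservoir samples. Uniform sampling needs only the second pass. In both cases the state has $O(MDL)$ bits, and the optimization is part of the output map. Under (A) and (B), $M=\lfloor cS/(DL)\rfloor$ lies between $TD$ and $N/D$, so Theorem 3.2 applies. □

### 5.4 Proof of Theorem 3.3

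*Part (a).* For an output $q$, put $g(x)=\mathbb E_q\ln(p_\theta(x)/\varphi(x))$. Jensen's inequality gives $\mathbb E_\varphi e^g\le1$. Define
$$\Psi=f_{\mathbf X}(q)-\sum_n\ln\varphi(x_n)=\sum_ng(x_n)-\mathrm{KL}(q\|\Pi).$$
On samples from $\varphi$, the ratio $p_\Pi(\mathbf X)/\prod_n\varphi(x_n)$ has mean $1$. By (1), $\Psi\le3L$ except with probability $N^{-3}$.

We build a test that keeps the final state and makes one more pass. It accepts if some $g(x_n)>N$. Otherwise, it sums the values $\max(g(x_n),-N^2)$, each rounded up to a multiple of $1/N$. It then accepts if this sum exceeds $\mathrm{KL}(q\|\Pi)+3L+1$. This is a $(2P,2S)$-algorithm, and it accepts whenever $\Psi>3L+1$.

On samples from $\varphi$, the test accepts with probability at most $2N^{-3}$. To see this, note that a fixed seed allows at most $2^S$ outputs, so some $g(x_n)>N$ with probability at most $2^SNe^{-N}$. If no term exceeds $N$ and some term is truncated, the sum is negative and the test rejects. In the remaining case, acceptance implies $\Psi>3L$.

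Apply Lemma 5.6 with $(2P,2S)$. It gives $p\in\mathcal M_1$ with $H^2(p,\varphi)\ge\delta$ for which $\Psi\le3L+1$ except with probability $2N^{-2}$. Since $\mathbb E_p\prod_n\sqrt{\varphi(x_n)/p(x_n)}\le e^{-N\delta/2}$, we also have
$$\sum_n\ln\frac{p(x_n)}{\varphi(x_n)}\ge N\delta-6L$$
except with probability $N^{-3}$. Finally, Lemma 5.7 gives
$$\ln p_\Pi(\mathbf X)\ge\mathrm{ELBO}_{\mathbf X}(q^p)\ge\sum_n\ln p(x_n)-CTD^2L.$$
By (1), $\mathrm{KL}(q\|\Pi_{\mathbf X})\ge N\delta-CTD^2L$. This is at least $N\delta/2$, because $PS\le N/L^8$.

*Part (b).* By Markov's inequality, $\ln p_\Pi(\mathbf X)\le\sum_n\ln p(x_n)+3L$ except with probability $N^{-3}$. With Lemma 5.7, this shows that $\mathrm{KL}(q^p\|\Pi_{\mathbf X})\le CTD^2L$, as stated after the theorem. With (1), (2) and (8), it gives
$$\mathrm{KL}(\hat q\|\Pi_{\mathbf X})\le-N\,\mathbb E_Ng+CNdL^2/M,\tag{9}$$
where now $g=\ln(p'/p)$ and $p'$ is the net point for $p_{\hat q}$. It remains to control the lower tail of $g$.

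Fix $p'\in\mathcal F$, and let $(\mu,I+uu^\top)$ be its heaviest component. Then
$$\ln\frac{\varphi(x)}{p'(x)}\le\ln T+\frac\lambda2+|\mu\cdot x|+\frac12\big(u\cdot(x-\mu)\big)^2.$$
Under each component of $p$, the two linear forms are Gaussian with mean $O(\lambda)$ and variance at most $\lambda$. Also $p/\varphi\le\sqrt\lambda\sum_tw_te^{m_t\cdot x}$, where $w_t,m_t$ are the weights and means of $p$. Hence $\mathbb E_p[p/\varphi]\le e^{2\lambda}$. By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E_pe^{-g/K}\le2$ for $K=CL^4$.

It follows that $\mathbb E_pe^{(-g-KL)_+/K}\le1+2/N$. Markov's inequality and a union bound give $\sum_n(-g(x_n)-KL)_+\le CKdL$ for all $p'\in\mathcal F$, except with probability $N^{-3}$. Pointwise,
$$-g\le-\bar g+\frac K{4L}\,\bar g^2+(-g-KL)_+.$$
For the net point of $p_{\hat q}$, (6) and (8) now give
$$-\mathbb E_Ng\le CK\big(\kappa(p')+dL^2/N\big)\le CdL^6/M.$$
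Substituting this into (9), with $d=TD$ and $M=\lfloor cS/(DL)\rfloor$, completes the proof. □
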